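# Optimal Error Rates for Input Reconstruction and Output Tracking of Stable Discrete-Time Linear Systems with Arbitrary Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a stable discrete-time linear system can be inverted from a finite window of data. For all sufficiently large values of the memory and the delay, the optimal worst-case error is found up to system-dependent constants, jointly in these two lengths, the noise level and the price of control effort. The result holds in every $\ell_p\to\ell_r$ norm with $p\le r$. The system may be non-square, and its zeros may have any multiplicity and may lie on the unit circle. An explicit FIR filter attains the rate, and no nonlinear or time-varying scheme improves it. State and input reconstruction and preview tracking are special cases. For left-invertible systems with unit-circle zeros, and for delay and memory that grow faster than logarithmically, we also obtain the exact leading constant of the energy-to-peak reconstruction error. If some unit-circle partial multiplicity equals one, we do the same for the energy gain in tracking trajectories generated by the system.

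## 1 Introduction

An unknown input can be recovered from measurements, and a prescribed output can be produced, by inverting a model of the system. In practice the inverse sees finitely many past and future samples, the data are noisy, and large inputs are costly. The accuracy that remains possible is governed by the transmission zeros.

Exact inversion is well understood. Delayed inverses go back to Sain and Massey [2]. Kirtikar et al. [3] and Ansari and Bernstein [4] reconstruct the state and the input in finite time when there are no invariant zeros. The data-driven estimator of Breukelman et al. [5] converges exactly when all zeros are minimum phase (MP). Kürkçü and Tomizuka [6] characterize stable invertibility of non-square continuous-time systems. Saberi, Stoorvogel and Sannuti [7] give conditions under which the estimation error can be made arbitrarily small.

Non-minimum phase (NMP) zeros call for delay or preview, as in the schemes of Zou and Devasia [8] and of Marro and co-authors [9,10]. Chen et al. [11] derive limits on preview tracking of particular references.

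Our starting point is the work of Naderi and Khorasani [1]. They bound the reconstruction and tracking errors by a quantity that decays exponentially in the delay, at a rate set by the smallest NMP zero. Their theorems concern noise-free square systems that satisfy an additional rank condition and have no zero on the unit circle. For such a zero they insert a notch filter, but obtain no decay rate. They prove no lower bound, and they leave disturbances and modeling errors open.

Unit-circle zeros remain the difficult case. Breukelman and Sandberg [12] recently treated them for periodic signals of known period. The closest rate results for general signals that we know of are scalar and noise-free. Claerbout and Robinson [13] studied least-squares inverse filters with the best delay. Bénéteau et al. [14] and Seco and Téllez [15] found decay rates for one-sided polynomial approximants to $1/f$, which correspond to the unit-circle term of Corollary 1 below in the scalar noise-free case.

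We treat reconstruction and tracking as one model matching problem. The main contributions, all for stable systems, are the following.

1. Theorem 1 gives matching upper and lower bounds with no condition on dimensions, ranks or zeros. The lower bound covers nonlinear time-varying schemes. In particular, the exponential rate of [1] is optimal.
2. For unit-circle zeros, Corollaries 1 and 2 give the exact power laws in the window length, the noise level and the price of effort.
3. Proposition 1 gives the optimal rates of input reconstruction and tracking under additive time-invariant modeling errors.
4. Theorems 2 and 3 give exact leading constants for left-invertible multivariable systems with finite-energy signals.

Section 2 states the problems. Section 3 contains the general theorem and its application to reconstruction, and Section 4 treats tracking. Section 5 gives the exact constants and Section 6 two examples. The longer proofs are in the appendices.

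## 2 Problem Statement

Consider the real system

$$\mathbf S:\quad x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),$$

with transfer matrix $G(z)=C(zI-A)^{-1}B+D$.

**Assumption 1.** The eigenvalues of $A$ lie in the open unit disc, and $G\ne0$.

This is assumed throughout. Stability is also needed in [1], where $H_\infty$ norms of the system serve as gains.

*Notation.* Signals are indexed by $\mathbb Z$, and $\mathbb T$ is the unit circle. A rational matrix $F$ without poles on $\mathbb T$ is identified with the coefficients of its expansion $\sum_kF_kz^{-k}$ on $\mathbb T$, and it acts by convolution. We write $\|F\|_q$ for the $\ell_q$ norm of these coefficients. The matrix is *FIR* if finitely many coefficients are nonzero. It is *stable* if it is proper and has all its poles inside $\mathbb T$. We fix

$$1\le p\le r\le\infty,\qquad \theta=\frac1p-\frac1r,\qquad \frac1q=1-\theta,$$

so that $\|Fw\|_r\le\|F\|_q\|w\|_p$ by Young's inequality. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed transfer matrices and on $p,r$. They never depend on the parameters $N,d,\delta,\varepsilon$ introduced next.

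**Definition 1.** A *scheme* with memory $N$ and delay (or preview) $d$ is a map

$$\hat u(k)=\Phi_k\big(y(k-N),\dots,y(k+d)\big),$$

where the $\Phi_k$ are arbitrary functions with $\Phi_k(0)=0$. We put $T=N+d$.

**Definition 2.** Let $H\neq0$, $G_1$, $G_2$ be stable real rational matrices, and let $\delta,\varepsilon\in[0,1]$. Set

$$y=G_2w+\delta v,\qquad e=Hw-G_1\hat u .$$

The *cost* of a scheme is the supremum of $\|e\|_r+\varepsilon\|\hat u\|_r$ over finitely supported real $w,v$ with $\|w\|_p,\|v\|_p\le1$. The infimum of the cost over all schemes is $J=J(N,d,\delta,\varepsilon)$.

**Problem 1 (reconstruction).** Here $w$ is the unknown input of $\mathbf S$, and $G_2=G$, $G_1=I$, $\varepsilon=0$. The choice $H=I$ asks for the input, and $H=\begin{bmatrix}(zI-A)^{-1}B\\ I\end{bmatrix}$ asks for the state as well. The state at the beginning of the window is unknown to the scheme.

**Problem 2 (tracking).** Here $G_1=G$, and $\hat u$ is the control input. In version (a) the reference is arbitrary, so $H=G_2=I$ and $\delta=0$. In version (b) the reference $Gw$ is generated by the system, as in the error analysis of [1], so $H=G_2=G$.

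An FIR filter $K$ supported in $[-d,N]$ is a scheme. Its cost is at most

$$\mathcal J(K)=\|H-G_1KG_2\|_q+\delta\|G_1K\|_q+\varepsilon\|KG_2\|_q+\delta\varepsilon\|K\|_q, \tag{1}$$

and this bound also holds for signals of infinite support.

## 3 State and Unknown Input Reconstruction

We first solve the general problem of Definition 2 and then specialize to Problem 1.

### 3.1 Decoupling into scalar channels

We use the Smith form, as is customary in model matching [16]. Let $\chi$ be a real polynomial in $z^{-1}$, with all its zeros inside $\mathbb T$ and $\chi(\infty)=1$, such that $\chi H$, $\chi G_1$ and $\chi G_2$ are FIR. Over the principal ideal domain $\mathbb R[z,z^{-1}]$, write

$$\chi G_1=U_1\operatorname{diag}(a_i)V_1,\qquad \chi G_2=U_2\operatorname{diag}(b_j)V_2,\qquad [h_{ij}]=\chi^2U_1^{-1}HV_2^{-1}. \tag{2}$$

The matrices $U_1,V_1,U_2,V_2$ are FIR with FIR inverses. The diagonal factors may be rectangular, and $a_i,b_j$ are zero beyond the respective ranks.

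The equation $G_1KG_2=H$ has a rational solution if and only if $h_{ij}=0$ whenever $a_ib_j=0$. We then call the problem *solvable*.

**Definition 3.** A *singularity* of a solvable problem is a triple $(i,j,\lambda)$ such that $h_{ij}\ne0$ and $\lambda\in\mathbb C\setminus\{0\}$ is a pole of $h_{ij}/(a_ib_j)$. Let $\alpha,\beta,\kappa$ be the orders of vanishing of $a_i,b_j,h_{ij}$ at $\lambda$, so that the pole has order $\nu=\alpha+\beta-\kappa\ge1$. The *rate* of the singularity is

$$\mathcal R=\begin{cases}d^{\nu-1}|\lambda|^{-d},&|\lambda|>1,\\ N^{\nu-1}|\lambda|^{N},&|\lambda|<1,\\ \Omega^{\kappa+\theta},&|\lambda|=1,\end{cases}\qquad \Omega=\frac1T+\varepsilon^{1/\alpha}+\delta^{1/\beta}. \tag{3}$$

The term $\varepsilon^{1/\alpha}$ is omitted if $\alpha=0$, and $\delta^{1/\beta}$ is omitted if $\beta=0$.

### 3.2 Construction of the filter

Poles off $\mathbb T$ are handled by truncation. Poles on $\mathbb T$ are cancelled by a notch made from a moving average, which we sharpen by composition with a polynomial in the manner of Kaiser and Hamming [17].

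**Lemma 1.** Let $|\lambda|=1$, let $t=\lambda/z$ or $t=z/\lambda$, and let $s,\ell\ge1$ be integers. Put

$$M_\ell=\frac{1+t+\dots+t^{\ell-1}}{\ell},\qquad \varphi=1-(1-M_\ell^s)^s. \tag{4}$$

Then, with constants that depend only on $s$, we have $\|1-\varphi\|_1\lesssim1$ and

$$\|(1-t)^j\varphi\|_q\lesssim\ell^{-j-\theta}\quad(0\le j<s),\qquad \Big\|\frac{1-\varphi}{(1-t)^j}\Big\|_q\lesssim\ell^{j-\theta}\quad(1\le j\le s).$$

**Proof.** Write $M=M_\ell$. Then $\|M\|_1=1$, $\|M\|_q=\ell^{-\theta}$ and $\|(1-t)M\|_1=2/\ell$. The polynomial $S=(1-M)/(1-t)$ has fewer than $\ell$ nonzero coefficients, each of modulus at most one. Hence $\|S\|_1\le\ell$ and $\|S\|_q\le\ell^{1-\theta}$.

There are polynomials $P_1,P_2$, depending only on $s$, with $\varphi=M^sP_1(M)$ and $1-\varphi=(1-M)^sP_2(M)$. The claims follow from Young's inequality and

$$(1-t)^j\varphi=((1-t)M)^j\,M\,M^{s-j-1}P_1(M),\qquad \frac{1-\varphi}{(1-t)^j}=S^j(1-M)^{s-j}P_2(M).\quad\blacksquare$$

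For $t=-1/z$, $s=1$ and $\ell=2$, the notch $1-\varphi$ is the filter $(z+1)/(2z)$ used in [1].

**Table 1. Inversion algorithm for a solvable problem.**

| Step | Operation |
|---|---|
| 1 | Compute (2). Choose $n_1$ so that multiplication by $V_1^{-1}$ and $U_2^{-1}$ together extends supports by at most $n_1$ on each side. |
| 2 | For each $h_{ij}\neq0$, expand $h_{ij}/(a_ib_j)=F_0+\sum_\lambda F_\lambda$. Here $F_0$ is FIR and $F_\lambda$ is a linear combination of $(1-\lambda/z)^{-1},\dots,(1-\lambda/z)^{-\nu}$. |
| 3 | For $\lambda\notin\mathbb T$, let $\tilde F_\lambda$ be the truncation of $F_\lambda$ to $[-d+n_1,N-n_1]$. |
| 4 | For $\lambda\in\mathbb T$, let $\tilde F_\lambda=F_\lambda(1-\varphi)$ with $s=\alpha+\beta$ and $\ell=\max\{1,\lfloor1/(4s^2\Omega)\rfloor\}$. Use $t=\lambda/z$ if $N\ge d$, and $t=z/\lambda$ otherwise. |
| 5 | Let $\tilde F_{ij}$ be the coefficientwise real part of $F_0+\sum_\lambda\tilde F_\lambda$, with all remaining entries zero. Return $K=V_1^{-1}[\tilde F_{ij}]U_2^{-1}$. |

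### 3.3 The optimal error

**Theorem 1.** Let $H\ne0$, $G_1$, $G_2$ be stable real rational matrices, and let $1\le p\le r\le\infty$. There is $n_0$ such that the following holds for all $N,d\ge n_0$ and all $\delta,\varepsilon\in[0,1]$. If the problem is solvable, then

$$J(N,d,\delta,\varepsilon)\;\asymp\;\delta+\varepsilon+\sum_{\text{singularities}}\mathcal R, \tag{5}$$

and the FIR filter of Table 1 attains this order. If the problem is not solvable, then $J\asymp1$.

**Proof.** The lower bounds are proved in Appendix A. The zero scheme gives $J\lesssim1$, so it remains to analyze Table 1.

In Step 4 the notch has degree $s^2(\ell-1)\le T/4\le\max(N,d)/2$, and it lies on the longer side of the window. Thus $K$ is supported in $[-d,N]$ when $n_0$ is large. By (2),

$$H-G_1KG_2=\chi^{-2}U_1[h_{ij}-a_i\tilde F_{ij}b_j]V_2 .$$

The other three terms of (1) factor in the same way, and $\|\chi^{-1}\|_1<\infty$. It therefore suffices to bound (1) for one scalar triple $(h,a,b)$. Taking real parts does not increase (1), so we work with $F_0+\sum\tilde F_\lambda$. Its matching error is $\sum_\lambda ab(F_\lambda-\tilde F_\lambda)$.

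For $\lambda\notin\mathbb T$, summing the tail gives $\|F_\lambda-\tilde F_\lambda\|_1\lesssim\mathcal R$. These $\tilde F_\lambda$ and $F_0$ have bounded $\ell_1$ norms. They contribute $O(\delta+\varepsilon)$ to the last three terms of (1).

For $\lambda\in\mathbb T$, the functions $abF_\lambda$, $aF_\lambda$, $bF_\lambda$ and $F_\lambda$ are fixed FIR filters multiplied by $(1-t)^\kappa$, $(1-t)^{\kappa-\beta}$, $(1-t)^{\kappa-\alpha}$ and $(1-t)^{-\nu}$, respectively. Since $\kappa<s$, Lemma 1 gives

$$\|ab(F_\lambda-\tilde F_\lambda)\|_q\lesssim\ell^{-\kappa-\theta},\qquad \|a\tilde F_\lambda\|_q\lesssim1+\ell^{\beta-\kappa-\theta},$$

$$\|b\tilde F_\lambda\|_q\lesssim1+\ell^{\alpha-\kappa-\theta},\qquad \|\tilde F_\lambda\|_q\lesssim\ell^{\alpha+\beta-\kappa-\theta}.$$

The choice of $\ell$ ensures $\delta\ell^\beta\le1$, $\varepsilon\ell^\alpha\le1$ and $1/\ell\lesssim\Omega$. The contribution of $\lambda$ to (1) is therefore $O(\delta+\varepsilon+\Omega^{\kappa+\theta})$. $\blacksquare$

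### 3.4 Solution of Problem 1

Write $\chi G=U\operatorname{diag}(b_j)V$. The nonzero transmission zeros $\lambda$ of $G$ are the zeros in $\mathbb C\setminus\{0\}$ of the nonzero functions $b_j/\chi$. Their orders $\mu$ are the *partial multiplicities*. Summing over all such pairs $(\lambda,\mu)$, put

$$\mathcal E(N,d)=\sum_{|\lambda|>1}d^{\mu-1}|\lambda|^{-d}+\sum_{0<|\lambda|<1}N^{\mu-1}|\lambda|^N .$$

Let $\underline\mu$ and $\bar\mu$ be the smallest and the largest partial multiplicity on $\mathbb T$. In (6)–(8), the last term is omitted if $G$ has no zero on $\mathbb T$. We call $G$ left (right) invertible if it has full normal column (row) rank.

**Corollary 1.** Let $G$ be left invertible and $N,d\ge n_0$. The optimal input reconstruction error satisfies

$$J\asymp\delta+\mathcal E(N,d)+\big(T^{-1}+\delta^{1/\bar\mu}\big)^{\theta}. \tag{6}$$

If $(A,C)$ is observable, the same holds for the state and the input together.

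**Proof.** Here $a_i=\chi$, so the $j$th column of quotients in Definition 3 is $HV^{-1}\mathbf e_j\,\chi/b_j$, where $\mathbf e_j$ is the $j$th unit vector. The vector $V^{-1}\mathbf e_j$ does not vanish on $\mathbb C\setminus\{0\}$. For $H=I$, the largest pole order at $\lambda$ in this column is therefore $\mu$. On $\mathbb T$ it is attained with $\kappa=\alpha=0$ and $\beta=\mu$. Now (5) gives (6).

If $(A,C)$ is observable, there are polynomial matrices with $P_1C+P_2(zI-A)=I$. Hence $(zI-A)^{-1}B=P_1G+P_2B-P_1D$. Since $GV^{-1}\mathbf e_j\,\chi/b_j=U\mathbf e_j$ is FIR, the state rows add no pole of higher order. $\blacksquare$

**Remark 1.** A stable recursive filter is the $\ell_1$ limit of its truncations, so the lower bounds apply to it with $N\to\infty$. For square systems without unit-circle zeros and with $\delta=0$, (6) thus recovers the exponential rate of [1] and proves it optimal.

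**Remark 2.** Suppose that $G$ has a zero on $\mathbb T$. For $p=r$, (6) gives $J\asymp1$, in agreement with the known obstruction for bounded signals [12]. For $p<r$ the error tends to zero as $N,d\to\infty$ and $\delta\to0$. The unit-circle term involves $N$ and $d$ only through their sum. With exact data and enough memory, it does not spoil the exponential decay in $d$.

## 4 Inversion-Based Output Tracking

**Corollary 2.** Let $N,d\ge n_0$. If $G$ is right invertible, Problem 2(a) has

$$J\asymp\varepsilon+\mathcal E(N,d)+\big(T^{-1}+\varepsilon^{1/\bar\mu}\big)^\theta. \tag{7}$$

With no invertibility assumption, Problem 2(b) has

$$J\asymp\delta+\varepsilon+\mathcal E(N,d)+T^{-\underline\mu-\theta}. \tag{8}$$

**Proof.** In (a), the $j$th row of quotients is $\mathbf e_j^TU^{-1}\chi/b_j$, and we argue as in Corollary 1. In (b), the matrix $[h_{ij}]$ is diagonal with entries $\chi b_j$. The problem is thus solvable, with quotients $\chi/b_j$. On $\mathbb T$ we have $\alpha=\beta=\kappa=\mu$, so $T^{-\mu-\theta}\le\mathcal R\lesssim T^{-\mu-\theta}+\delta+\varepsilon$. $\blacksquare$

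Take $p=r=\infty$ and $\delta=0$ in (8), with $\varepsilon$ of the order of the remaining terms. Every trajectory generated by an input of amplitude at most one is then tracked with peak error $O(\mathcal E+T^{-\underline\mu})$, by a control that is bounded uniformly in the window. High multiplicity therefore helps in (8), although it hurts in (6) and (7).

The parameters $\delta$ and $\varepsilon$ also measure the effect of an inexact model.

**Proposition 1.** Suppose that the true system is $G+\Delta$, where $\Delta$ is an unknown stable real rational matrix with $\|\Delta\|_1\le\eta\le1$. Take the worst-case error over $\Delta$ as well, with no noise and no penalty on effort. Under the hypotheses of Corollaries 1 and 2, the optimal input reconstruction error has the order (6) with $\delta=\eta$. The optimal tracking errors, for the same references as before, have the orders (7) and (8) with $\varepsilon=\eta$ and $\delta=0$.

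**Proof.** See Appendix B. $\blacksquare$

## 5 Exact Constants for Zeros on the Unit Circle

In this section $G$ is left invertible and has a zero on $\mathbb T$. For a rational matrix $F$, we write $F^*$ for the rational matrix that equals the conjugate transpose of $F$ on $\mathbb T$.

Rellich's theorem states that a Hermitian matrix depending analytically on a real parameter has an analytic orthonormal basis of eigenvectors [18, Section II.6]. Apply it to $G^*G$ near a zero $\zeta\in\mathbb T$. This gives an orthonormal basis $\xi_j(\omega)$ with

$$G(\zeta e^{\mathrm i\omega})\,\xi_j(\omega)=\omega^{\mu_j}\eta_j(\omega), \tag{9}$$

where the $\eta_j$ are analytic and mutually orthogonal, and $\sigma_j=|\eta_j(0)|>0$. Since (9) is a local Smith form, the positive $\mu_j$ are the partial multiplicities at $\zeta$.

We list all directions with positive exponent, over all zeros on $\mathbb T$, as $(\zeta_i,\mu_i,\sigma_i,\xi_i)$, where $\xi_i=\xi_i(0)$. For a scalar system, $\sigma_i=|G^{(\mu_i)}(\zeta_i)|/\mu_i!$.

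### 5.1 Reconstruction

Let $\mathcal I\ni0$ be a closed interval of positive, possibly infinite, length. For $\tau\ge0$ define

$$\mathcal C_\mu(\mathcal I,\tau)=\sup_f\frac{f(0)^2}{Q(f)},\qquad Q(f)=\int_{\mathcal I}\Big(f^2+\tau^{-2}\big(f^{(\mu)}\big)^2\Big),$$

where $f\neq0$ ranges over the real Sobolev space $W^{\mu,2}(\mathcal I)$. For $\tau=0$, the second term is replaced by the constraint $f^{(\mu)}=0$, and an empty supremum is zero.

The next lemma is an instance of the duality of optimal recovery [19]. The three evaluations in it are classical.

**Lemma 2.** Call a real $\phi\in C_c^\infty(\operatorname{int}\mathcal I)$ admissible if $\int\phi=1$ and $\int x^j\phi=0$ for $0<j<\mu$. Let $g$ be the compactly supported function with $g^{(\mu)}=\delta_0-\phi$, where $\delta_0$ is the Dirac mass. Then

$$\inf_\phi\int(\phi^2+\tau^2g^2)=\mathcal C_\mu(\mathcal I,\tau).$$

Moreover, with $P_j$ the Legendre polynomials and $a,b$ finite,

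$$\mathcal C_\mu([-a,b],0)=\frac1{a+b}\sum_{j=0}^{\mu-1}(2j+1)P_j\Big(\frac{a-b}{a+b}\Big)^2, \tag{10}$$

$$\mathcal C_\mu(\mathbb R,\tau)=\frac{\tau^{1/\mu}}{2\mu\sin\frac{\pi}{2\mu}},\qquad \mathcal C_\mu((-\infty,0],\tau)=\frac{\tau^{1/\mu}}{\sin\frac{\pi}{2\mu}}. \tag{11}$$

**Proof.** See Appendix C. $\blacksquare$

Let $E$ be the optimal error in Problem 1, for any stable real $H$, when $p=2$, $r=\infty$ and the signals obey the joint constraint $\|w\|_2^2+\|v\|_2^2\le1$.

**Theorem 2.** Let $G$ be left invertible with a zero on $\mathbb T$. Let $N,d,\delta$ vary with a scale $\ell\to\infty$ so that

$$\frac N\ell\to N_*,\qquad\frac d\ell\to d_*,\qquad\delta\ell^{\bar\mu}\to\tau<\infty,\qquad\frac{\min(N,d)}{\log\ell}\to\infty,$$

where $N_*,d_*\in[0,\infty]$ are not both zero. Put $\mathcal I=[-N_*,d_*]\cap\mathbb R$. Put $\tau_i=\tau/\sigma_i$ if $\mu_i=\bar\mu$, and $\tau_i=0$ otherwise. Then

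$$\ell E^2\longrightarrow\lambda_{\max}\Big(\sum_i\mathcal C_{\mu_i}(\mathcal I,\tau_i)\,H(\zeta_i)\xi_i\xi_i^*H(\zeta_i)^*\Big). \tag{12}$$

FIR filters attain this limit.

**Proof.** See Appendix D. $\blacksquare$

**Remark 3.** Take a scalar system with $H=1$, $\delta=0$ and $\log T\ll d\ll T$. Then (10) gives $TE^2\to\sum_i\mu_i^2$. This number is familiar as the exponent in Widom's asymptotics for Toeplitz determinants [20]. Formula (12) describes the dependence on the delay, the noise and the zero directions.

**Remark 4.** Take $H=I$, $\ell=\delta^{-1/\bar\mu}$ and $N\gg\ell$. By (11), increasing the delay from the range $\log\ell\ll d\ll\ell$ to the range $d\gg\ell$ divides $E^2$ asymptotically by exactly $2\bar\mu$.

### 5.2 Tracking

**Theorem 3.** Let $G$ be left invertible with $\underline\mu=1$, and put $\sigma=\max\{\sigma_i:\mu_i=1\}$. Consider Problem 2(b) with $p=r=2$ and $\delta=\varepsilon=0$. If $T\to\infty$ and $\min(N,d)/\log T\to\infty$, then

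$$J=\frac{2\sigma+o(1)}{N+d}.$$

FIR filters attain this value asymptotically.

**Proof.** See Appendix E. $\blacksquare$

## 6 Case Studies

**Case I.** The unit-circle example of [1] is

$$G(z)=\frac{(z+1)(z+3)(z+0.5)(z-0.5)}{z^2(z^2-z+0.5)},$$

for which $\sigma=|G'(-1)|=0.6$. By (8), the optimal error in Problem 2(b) has order $\delta+\varepsilon+3^{-d}+2^{-N}+T^{-1-\theta}$. Under the growth conditions of Section 5, the following hold.

- For $\delta=\varepsilon=0$, the optimal energy gain in tracking is asymptotic to $1.2/T$.
- With exact data, the input reconstruction error satisfies $E^2\sim1/T$.
- With $\delta\to0$ and $N\delta\to\infty$, we have $E^2\sim\delta/1.2$ if $d\delta\to\infty$, and $E^2\sim\delta/0.6$ if $d\delta\to0$.

**Case II.** The non-square system $G(z)=(1-z^{-1})^3\begin{bmatrix}1&z^{-1}\end{bmatrix}^T$ has a triple zero at $1$. Let $\delta=\varepsilon=0$. The optimal peak-to-peak error in Problem 2(b) has order $T^{-3}$. For input reconstruction with $(N-d)/T\to x$, Theorem 2 gives

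$$TE^2\to1+3x^2+\tfrac54(3x^2-1)^2 .$$

This limit is $9$ at the ends of the window and $9/4$ at its center. Its minimum, $9/5$, is attained off center, at $d/T=(1\pm1/\sqrt5)/2$.

## 7 Conclusion

For stable systems, the optimal order of the error in finite-window inversion is determined by the locations of the singularities and by three orders of vanishing at each of them. This extends the error bounds of [1] to arbitrary dimensions and zeros, includes noise and modeling errors, and shows that nonlinear schemes gain at most a constant factor.

The constants in Theorem 1 are not claimed to be uniform as a zero approaches the unit circle. Exact constants were obtained only for finite-energy signals, and Theorem 3 does not cover $\underline\mu\ge2$.

## Appendix A. Lower Bounds in Theorem 1

**Reduction to one channel.** Fix a scheme of finite cost and a pair $(i,j)$ with $h_{ij}\ne0$. For a finitely supported scalar signal $w'$, take $w=\chi V_2^{-1}\mathbf e_jw'$ and consider $e'=\mathbf e_i^TU_1^{-1}\chi e$.

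If $a_i=0$, then $e'=h_{ij}w'$. If $b_j=0$ and $v=0$, then $y=0$, and again $e'=h_{ij}w'$. This proves $J\gtrsim1$ in the unsolvable case.

Otherwise take $v=U_2\mathbf e_jv'$ and $u'=\mathbf e_i^TV_1\hat u$. By (2),

$$y=U_2\mathbf e_j(b_jw'+\delta v'),\qquad e'=h_{ij}w'-a_iu'.$$

We may scale $(w,v)$ into the unit balls, apply the scheme, and scale back. We may also treat real and imaginary parts separately. Dropping primes and indices, we obtain a number $\gamma$, at most a constant times the cost, and lengths $N'=N+O(1)$, $d'=d+O(1)$ with the following property.

**(P)** For all finitely supported complex $w,v$ there is a signal $u$ such that $e=hw-au$ satisfies

$$\|e\|_r+\varepsilon\|u\|_r\le\gamma\max(\|w\|_p,\|v\|_p),$$

and $u(k)=0$ whenever $y=bw+\delta v$ vanishes on $[k-N',k+d']$.

We show that (P) bounds each term of (5) by a constant times $\gamma$.

**Step 1: the terms $\varepsilon$ and $\delta$.** Let $w$ be the unit impulse. With $v=0$ we have $\|h\|_r\le\|e\|_r+\|a\|_1\|u\|_r$, so $\varepsilon\lesssim\gamma$. If $\delta>0$, the choice $v=-bw/\delta$ gives $u=0$. Then $\|h\|_r\lesssim\gamma/\delta$, so $\delta\lesssim\gamma$.

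**Step 2: poles off the circle.** Let $|\lambda|>1$ and $t=\lambda/z$, and write $b=(1-t)^\beta b_0$. The coefficients of $(1-t)^{-\beta}$ are summable and supported in $k\le0$. Let $w$ be their truncation to $k\ge-L$, and let $v=0$. Then $\|w\|_p\lesssim1$, and $(1-t)^\beta w$ is the unit impulse plus a signal supported within $O(1)$ of $-L$.

Take $L$ much larger than $T$. By (P), $u=u_0+u_1$, where $u_0$ is supported in $[-d-O(1),N+O(1)]$ and $u_1$ is supported within $T+O(1)$ of $-L$. The part of $(1-t)^\beta e$ on $k>-L/2$ is therefore

$$e_0=h-a(1-t)^\beta u_0 .$$

It satisfies $\|e_0\|_\infty\lesssim\gamma$. It is supported in $k\ge-d_1$, where $d_1-d$ is a fixed integer. Moreover, $e_0(z)-h(z)$ vanishes at $\lambda$ to order at least $s=\alpha+\beta$.

Thus $z^{-d_1}e_0(z)$ is a polynomial in $z^{-1}$ with coefficients $O(\gamma)$. Since $|\lambda|>1$, its derivative of order $s-1$ at $\lambda$ is $O(\gamma)$. This derivative equals $(z^{-d_1}h)^{(s-1)}(\lambda)$. By Leibniz's rule, the latter is $\lambda^{-d_1}$ times a fixed polynomial in $d_1$ of degree exactly $s-1-\kappa=\nu-1$. Hence $\gamma\gtrsim d^{\nu-1}|\lambda|^{-d}$ for large $d$.

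Time reversal preserves (P), exchanges $N'$ and $d'$, and replaces $\lambda$ by $1/\lambda$. This settles the case $|\lambda|<1$.

**Step 3: poles on the circle.** Multiplying all sequences by $\lambda^{-k}$ preserves (P), so we may assume $\lambda=1$.

For $W\in C_c^\infty(\mathbb R)$ and $\ell\ge1$, write $W_\ell(k)=W(k/\ell)$. If an FIR filter $f$ has a zero of exact order $j\ge0$ at $1$, then

$$(fW_\ell)(k)=c_f\,\ell^{-j}W^{(j)}(k/\ell)+O(\ell^{-j-1}),\qquad c_f\ne0, \tag{13}$$

and $fW_\ell$ is supported within $O(1)$ of $\ell\operatorname{supp}W^{(j)}$. Both facts follow by factoring out $(1-z^{-1})^j$ and writing a $j$th difference as an integral of the $j$th derivative.

Choose $W,\Gamma\in C_c^\infty(\mathbb R)$ with $\int\Gamma W^{(\kappa)}\ne0$, and take $w=W_\ell$. With the bilinear pairing of sequences and $\check a(z)=a(1/z)$,

$$\langle\Gamma_\ell,hW_\ell\rangle=\langle\Gamma_\ell,e\rangle+\langle\check a\Gamma_\ell,u\rangle. \tag{14}$$

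By (13), the left side has modulus $\gtrsim\ell^{1-\kappa}$ once $\ell$ exceeds a constant $\ell_0$. If $\|v\|_p\lesssim\ell^{1/p}$, Hölder's inequality bounds the first term on the right by $O(\gamma\ell^{1+\theta})$. Whenever the last term obeys the same bound, we conclude that $\gamma\gtrsim\ell^{-\kappa-\theta}$. We arrange this in three ways.

*(a) Noise.* If $\beta\ge1$ and $\delta>0$, take $\ell=\delta^{-1/\beta}$ and $v=-bW_\ell/\delta$. Then $\|v\|_p\lesssim\ell^{1/p}$ by (13), and $u=0$.

*(b) Effort.* If $\alpha\ge1$ and $\varepsilon>0$, take $\ell=\varepsilon^{-1/\alpha}$ and $v=0$. The last term of (14) is $O(\ell^{1-1/r}\varepsilon\|u\|_r)=O(\gamma\ell^{1+\theta})$.

If $\ell\le\ell_0$ in (a) or (b), Step 1 already gives $\gamma\gtrsim1$.

*(c) Window.* Take $\ell=2T$ and $v=0$. Suppose that the supports of $W^{(\beta)}$ and $\Gamma^{(\alpha)}$ are at distance at least one. The signal $u$ is supported within $T+O(1)$ of $\ell\operatorname{supp}W^{(\beta)}$. The last term of (14) therefore vanishes for large $T$.

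To find such $W$ and $\Gamma$, let $\psi\in C_c^\infty(-1,1)$ have integral one.

- If $\kappa<\beta$, take $\Gamma=\psi$ and $W=x^\kappa$ on $[-2,2]$. Then $\int\Gamma W^{(\kappa)}=\kappa!$.
- If $\kappa\ge\beta$, take $W^{(\beta)}=\psi$ on $[-4,4]$. Take $\Gamma$ supported in $[-3,3]$ and equal to $x^{\kappa-\beta}$ on $[-2,2]$. Since $\kappa-\beta<\alpha$, the function $\Gamma^{(\alpha)}$ is supported in $2\le|x|\le3$. Integration by parts gives $\int\Gamma W^{(\kappa)}=\pm(\kappa-\beta)!$.

Together, (a)–(c) give $\gamma\gtrsim\Omega^{\kappa+\theta}$. There are finitely many singularities, so the lower bound in (5) follows. $\blacksquare$

## Appendix B. Proof of Proposition 1

In tracking, the true error is $e-\Delta\hat u$, whose norm is at most $\|e\|_r+\eta\|\hat u\|_r$. The constant matrices $\Delta=\pm\eta\,\mathbf e_1\mathbf e_j^T$ show that its worst-case norm is at least $\max(\|e\|_r,\eta\|\hat u_j\|_r)$ for each component $j$. Corollary 2 now applies.

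In reconstruction, the upper bound follows from (1) by treating $\Delta w$ as noise. The choice $\Delta=0$ gives the lower bound (6) with $\delta=0$. It remains to obtain the terms $\eta$ and $\eta^{\theta/\bar\mu}$.

Let $X$ be a real causal FIR matrix with $\|X\|_1\le1$ and $\|GX\|_1\le\eta$, and let $\|w\|_p\le1$. The system $G+GX$ with input $w/2$ has the same output as the system $G$ with input $(I+X)w/2$. Every scheme therefore has worst-case error at least $\|Xw\|_r/4$. The choice $X=c\eta I$, with $c$ small, gives the term $\eta$.

Now let $b_j$ vanish to order $\bar\mu$ at $\lambda\in\mathbb T$, and put $\ell=\eta^{-1/\bar\mu}$. We may assume that $\ell$ is large, since otherwise the term $\eta$ suffices. Let $f(k)=\ell^{-1}\lambda^k\psi(k/\ell)$, where $\psi\in C_c^\infty(0,1)$ has integral one. Then $\|f\|_1\lesssim1$, and $\|b_jf\|_1\lesssim\eta$ by (13).

Testing on $\lambda^k1_{[0,2\ell]}(k)$ shows that the $\ell_p\to\ell_r$ gain of $f$ is $\gtrsim\ell^{-\theta}$. The same holds, on real signals, for the real or the imaginary part $f_0$ of $f$. Take $X=c\,z^{-n_2}f_0V^{-1}\mathbf e_j\mathbf e_1^T$, with $c$ small and with a fixed $n_2$ that makes $X$ causal. This $X$ meets both norm constraints. Since $V^{-1}\mathbf e_j$ has an FIR left inverse, the gain of $X$ is $\gtrsim\ell^{-\theta}=\eta^{\theta/\bar\mu}$. $\blacksquare$

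## Appendix C. Proof of Lemma 2

For admissible $\phi$, the function $g$ is supported in $\mathcal I$. For $f\in W^{\mu,2}(\mathcal I)$,

$$f(0)=\int f\phi+(-1)^\mu\int f^{(\mu)}g. \tag{15}$$

This holds for smooth $f$ by the definition of $g$, and in general by density. The Cauchy–Schwarz inequality then shows that $\mathcal C_\mu$ is at most the infimum, which we call $m$.

The pairs $(\phi,\tau g)$ form a nonempty affine subset of $L_2(\mathcal I)^2$. Let $(f,\psi)$ be the element of least norm in its closure. Its inner product with every pair in the set equals $m$.

For $\rho\in C_c^\infty(\operatorname{int}\mathcal I)$, the vector $(-\rho^{(\mu)},\tau\rho)$ is a direction of the set. Orthogonality to these directions gives $(-1)^\mu f^{(\mu)}=\tau\psi$. Hence $f\in W^{\mu,2}(\mathcal I)$ and $Q(f)=m$, where we use that $\psi=0$ if $\tau=0$. By (15), $f(0)=m$. Therefore $\mathcal C_\mu\ge m$.

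Formula (10) follows by expanding $f$ in orthonormal Legendre polynomials. In (11), the case $\tau=0$ is trivial and scaling reduces the others to $\tau=1$. On $\mathbb R$, the Fourier transform gives $\mathcal C_\mu=\frac1{2\pi}\int(1+\omega^{2\mu})^{-1}d\omega$, which is the stated value.

For the half-line we work on $[0,\infty)$. Let $\mathcal B$ be the monic Hurwitz (Butterworth) polynomial with $\mathcal B(s)\mathcal B(-s)=1+(-1)^\mu s^{2\mu}$. Let $g$ be the impulse response of $1/\mathcal B$, and put $f=-g^{(\mu)}$ on $(0,\infty)$. Then $f^{(\mu)}=(-1)^\mu g$. Also $g^{(\mu-1)}(0+)=1$, and all lower derivatives of $g$ vanish at $0+$.

Integration by parts gives $\int(Ff+F^{(\mu)}f^{(\mu)})=F(0)$ for every $F\in W^{\mu,2}(0,\infty)$. Hence $\mathcal C_\mu=f(0+)$. This is the coefficient of $s^{\mu-1}$ in $\mathcal B$, namely $\sum_{k=1}^\mu\sin\frac{(2k-1)\pi}{2\mu}=1/\sin\frac\pi{2\mu}$. $\blacksquare$

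## Appendix D. Proof of Theorem 2

**Step 1: directional notches.** Put $t_i=\zeta_i/z$. By Hermite interpolation, choose FIR columns $X_i$, divisible by $\chi$, such that

$$X_i(\zeta_ie^{\mathrm i\omega})=\xi_i(\omega)+O(\omega^{\bar\mu+1})$$

and $X_i$ vanishes to order $\bar\mu+1$ at the other zeros on $\mathbb T$.

Let $G^\dagger=(G^*G)^{-1}G^*$. Near a zero on $\mathbb T$, (9) gives $G^\dagger=\sum_j\omega^{-\mu_j}\xi_j\eta_j^*/|\eta_j|^2$. Consequently

$$GX_i=(1-t_i)^{\mu_i}Y_i,\qquad X_i^*G^\dagger=(1-t_i)^{-\mu_i}Z_i,\qquad\Big(I-\sum_iX_iX_i^*\Big)G^\dagger=Z_0,$$

where $Y_i$ is FIR and $Z_i,Z_0$ have no poles on $\mathbb T$. We have $|Y_i(\zeta_i)|=\sigma_i$ and $|Z_i(\zeta_i)|=1/\sigma_i$. Among the indices that share one zero, each of the families $\xi_i$, $Y_i(\zeta_i)$ and $Z_i(\zeta_i)$ is orthogonal.

Let $\varphi_i$ be scalar FIR filters for which $g_i=(1-\varphi_i)/(1-t_i)^{\mu_i}$ is FIR. Then

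$$K=Z_0+\sum_ig_iX_iZ_i\qquad\text{satisfies}\qquad I-KG=\sum_i\varphi_iX_iX_i^*. \tag{16}$$

Suppose that $[-d+L,N-L]$ contains $0$ and the supports of all $g_i$. The fixed factors in (16) have exponentially decaying coefficients. Truncating $K$ or $HK$ to $[-d,N]$ therefore changes it, in $\ell_1$ norm, by

$$O\Big(\varrho^L\big(1+\textstyle\sum_i\|g_i\|_1\big)\Big)\qquad\text{for a fixed }\varrho<1. \tag{17}$$

**Step 2: upper bound.** Note that $\mathcal C_\mu(-\mathcal I,\tau)=\mathcal C_\mu(\mathcal I,\tau)$. For each $i$, choose a pair $(\phi_i,\tilde g_i)$ as in Lemma 2 for $\mu_i$ and the interval $-\mathcal I$.

By Poisson summation, the sequence $\ell^{-1}\phi_i(k/\ell)$ has transform $\hat\phi_i(\ell\omega)+\rho_\ell(\omega)$ on $[-\pi,\pi]$. Here $\rho_\ell$ and each of its derivatives are $O(\ell^{-\infty})$, that is, smaller than every negative power of $\ell$. Subtract the polynomial in $z^{-1}$ of degree less than $\mu_i$ that agrees with $\rho_\ell$ up to $O(\omega^{\mu_i})$. Multiply the resulting sequence by $\zeta_i^k$ and call it $\varphi_i$. Then $g_i$ is FIR, and at $z=\zeta_ie^{\mathrm i\omega}$,

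$$\varphi_i=\hat\phi_i(\ell\omega)+O(\ell^{-\infty}),\qquad g_i=\ell^{\mu_i}\,\hat{\tilde g}_i(\ell\omega)\Big(\frac{\mathrm i\omega}{1-e^{-\mathrm i\omega}}\Big)^{\mu_i}+O(\ell^{-\infty}). \tag{18}$$

The support of $g_i$ lies in the convex hull of $\ell\operatorname{supp}\phi_i$ and $[0,\bar\mu]$. Thus (17) applies with $L=\min(c\ell,N-\bar\mu,d)$ for some $c>0$. Since $L/\log\ell\to\infty$ and $\|g_i\|_1$ grows at most polynomially in $\ell$, truncation is negligible. Taking real parts does not increase the gain of the error.

The squared energy-to-peak error of the filter $HK$ is the maximum, over unit vectors $\mathbf c$, of

$$\|\mathbf c^*H(I-KG)\|_2^2+\delta^2\|\mathbf c^*HK\|_2^2. \tag{19}$$

By (18), the measures $\ell|\varphi_i|^2\,d\omega/2\pi$ and $\ell^{1-2\mu_i}|g_i|^2\,d\omega/2\pi$ concentrate at $\zeta_i$, with limiting masses $\int\phi_i^2$ and $\int\tilde g_i^2$. In Parseval's formula for (19), we may therefore replace the fixed factors of the $i$th term of (16) by their values at $\zeta_i$.

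Cross terms at the same zero then vanish by orthogonality, and those at different zeros are $o(1/\ell)$. The term $Z_0$ is negligible because $\ell\delta^2\to0$. Finally, $\delta\ell^{\mu_i}/\sigma_i\to\tau_i$. Hence $\ell$ times (19) converges, uniformly in $\mathbf c$, to

$$\sum_i|\mathbf c^*H(\zeta_i)\xi_i|^2\int(\phi_i^2+\tau_i^2\tilde g_i^2).$$

By Lemma 2, $\limsup\ell E^2$ is at most the right side of (12).

**Step 3: lower bound.** If $Gw+\delta v$ vanishes on $[-N,d]$, every scheme returns zero at time $0$. Therefore

$$E^2\ge\frac{|(Hw)(0)|^2}{\|w\|_2^2+\|v\|_2^2}. \tag{20}$$

This also holds for complex signals, since the numerator and the denominator both split over real and imaginary parts.

Choose $f_i\in C_c^\infty(\mathbb R)$. When $\tau_i=0$, require $f_i^{(\mu_i)}=0$ on a neighborhood of $\mathcal I$, and take $f_i=0$ if in addition $\mathcal I$ is unbounded. Put

$$w=\sum_iX_iw_i,\qquad w_i(k)=\zeta_i^kf_i(k/\ell).$$

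Then $Gw=\sum_iY_i(1-t_i)^{\mu_i}w_i$, and the terms with $\tau_i=0$ vanish on $[-N,d]$ for large $\ell$. If $\tau=0$, take $v=0$. Otherwise take $v=-Gw/\delta$ on $[-N,d]$ and zero elsewhere.

By (13) and Riemann sums,

$$(Hw)(0)\to\sum_if_i(0)H(\zeta_i)\xi_i,\qquad\frac{\|w\|_2^2+\|v\|_2^2}{\ell}\to\sum_i\int_{\mathbb R}|f_i|^2+\sum_{\tau_i>0}\tau_i^{-2}\int_{\mathcal I}|f_i^{(\mu_i)}|^2 .$$

Here the cross terms disappear by orthogonality at equal zeros and by oscillation at distinct zeros.

Restrictions of functions in $C_c^\infty(\mathbb R)$ are dense in $W^{\mu,2}(\mathcal I)$. Derivatives are not charged outside $\mathcal I$, so a cutoff makes the mass outside $\mathcal I$ arbitrarily small. We can thus take each $f_i$ to be any complex multiple of a near maximizer for $\mathcal C_i=\mathcal C_{\mu_i}(\mathcal I,\tau_i)$. Then (20) gives

$$\liminf\ell E^2\ge\sup_{\sum|c_i|^2=1}\Big|\sum_ic_i\sqrt{\mathcal C_i}\,H(\zeta_i)\xi_i\Big|^2,$$

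which is the right side of (12). $\blacksquare$

## Appendix E. Proof of Theorem 3

We use the notation of Step 1 of Appendix D.

**Upper bound.** Choose integers $L$ with $L/\log T\to\infty$, $L=o(T)$ and $2L\le\min(N,d)$. For $\mu_i=1$, take

$$\varphi_i=\frac{M_L(t_i)}{T-4L+1}\sum_{k=-d+2L}^{N-2L}t_i^k .$$

For $\mu_i\ge2$, take the filter (4) on the longer side of the window, with $s=\mu_i+1$ and $\ell=\lfloor T/(4s^2)\rfloor$. The truncation error (17) is $o(1/T)$, and (16) gives

$$G-GKG=\sum_i(1-t_i)^{\mu_i}\varphi_i\,Y_iX_i^* .$$

By Lemma 1 with $q=1$, the terms with $\mu_i\ge2$ are $O(T^{-2})$ on $\mathbb T$. For the others,

$$|(1-t_i)\varphi_i|\le\frac{2|M_L(t_i)|}{T-4L+1}.$$

Here $|M_L(t_i)|\le1$, and $M_L(t_i)\to0$ uniformly outside each neighborhood of $\zeta_i$. For simple directions at a common zero $\zeta$, orthogonality gives $\|\sum_ic_iY_i(\zeta)\xi_i^*\|\le\sigma\max_i|c_i|$. By continuity,

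$$\sup_{\mathbb T}\|G-GKG\|\le\frac{2\sigma+o(1)}{T}.$$

Truncating $K$ and taking real parts preserves this bound.

**Lower bound.** Fix $i$ with $\mu_i=1$ and $\sigma_i=\sigma$, and write $\zeta=\zeta_i$, $t=t_i$. By (9), $Y_i(\zeta)$ is orthogonal to the range of $G(\zeta)$. The FIR row

$$\Pi(z)=\frac{\chi(z)}{\sigma\chi(\zeta)}\,Y_i(\zeta)^*$$

therefore satisfies $\Pi G=(1-t)\Pi_1$ with $\Pi_1$ FIR. Also $|\Pi(\zeta)|=1$ and $\Pi(\zeta)Y_i(\zeta)=\sigma$.

Put $T'=T+2c_0$, with $c_0$ a large fixed integer, and let $m\ge1$. Define $w'(k)=(-1)^j\zeta^k$ for $jT'\le k<(j+1)T'$ and $0\le j<m$, and $w'(k)=0$ elsewhere. Take $w=X_iw'$. Then $\|w\|_2^2=m(T+O(1))$. The reference $Gw=Y_i(1-t)w'$ is supported within $O(1)$ of the points $jT'$, $0\le j\le m$.

Let a scheme have cost $\gamma$. Apply it to the references generated by the normalized real and imaginary parts of $w$, then rescale and recombine. This gives a signal $\hat u$, supported in the intervals $[jT'-d-O(1),\,jT'+N+O(1)]$, such that $e=Gw-G\hat u$ satisfies $\|e\|_2\le\gamma\|w\|_2$. We have

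$$\Pi e=\Pi Y_i(1-t)w'-(1-t)\Pi_1\hat u .$$

For $c_0$ large, the contributions of the $j$th point and the $j$th interval to these two terms lie in

$$I_j=[jT'-d-c_0,\;jT'+N+c_0),$$

and the $I_j$ are disjoint. Summing against $\zeta^{-k}$ over $I_j$ evaluates the transform of that contribution at $z=\zeta$. This annihilates the second term. The first term gives $2\sigma(-1)^j$ for $0<j<m$, and $\sigma(-1)^j$ for $j=0$ and $j=m$.

Let $\Gamma(k)=(-1)^j\zeta^{-k}$ on $I_j$ for $0\le j\le m$, and $\Gamma(k)=0$ elsewhere. Then $\langle\Gamma,\Pi e\rangle=2\sigma m$. The transposed filter of $\Pi$ maps $\Gamma$ to a bounded signal whose modulus equals $|\Gamma|$ except within $O(1)$ of the endpoints of the $I_j$. The squared norm of that signal is $(m+1)(T+O(1))$. The Cauchy–Schwarz inequality now gives

$$2\sigma m\le\gamma\sqrt{m(m+1)}\,\big(T+O(1)\big).$$

Letting $m\to\infty$ yields $\gamma\ge2\sigma/(T+O(1))$. $\blacksquare$
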